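# Differentiation of Blackbox Combinatorial Solvers with Nonlinear Losses and Inexact Answers

Claude

*Autonomous unpublished manuscript*

## Abstract

A network containing a combinatorial solver can be trained by differentiating a continuous interpolation of its piecewise constant loss. The interpolation theorem of Vlastelica et al. (2020) needs an affine loss and an exact solver. We remove both assumptions by giving the layer a memory.

For an arbitrary loss, two solver calls per step yield exact values and, at generic inputs, exact gradients of one Lipschitz, piecewise affine interpolation of the true loss. The interpolation depends on the training run, but its bounds do not. For affine losses it is the original one.

We then extend the result to every approximate solver without worsening its approximation ratio. For nonnegative weights in dimension $N$, a fixed ratio and tolerance $\gamma$, this reduction needs $\widetilde\Theta(\min\{N,\gamma^{-2}\})$ calls per query. Without memory it needs exponentially many.

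## 1 Introduction

Neural networks extract features from raw data, and combinatorial solvers turn features into structured decisions. Joining them is difficult because a solver's output is locally constant in its input. Vlastelica et al. (2020) addressed this with a continuous interpolation $f_\lambda$ whose gradient costs one extra solver call.

Their theorem has two restrictions. First, it interpolates the *linearization* of the loss at the current output. For a nonlinear loss the linearization changes during training, and the updates need not be gradients of any single function. Second, the solver must be exact. Their closing discussion points out that practice calls for approximate solvers, for which the guarantees are partly lost.

This paper lifts both restrictions.

- Theorem 1 interpolates **an arbitrary loss with the same two solver calls**. The interpolation is a min–max of affine functions. Its coefficients are fixed one row at a time, so that solutions not yet seen cannot affect any reported value.
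- Theorem 2 makes **any approximate solver behave as an exact one**, over a finite set with the same approximation ratio. The ratio does not deteriorate as training goes on.
- Theorem 3 shows that the number of calls in this reduction is optimal up to a logarithm, and that the reduction needs memory.

## 2 Related Work

We group earlier work by the purpose it serves.

**Obtaining informative gradients.** The two-call update goes back to direct loss minimization (McAllester et al., 2010). The work closest to Theorem 1 is that of Paulus et al. (2024). They define lower and upper envelopes of a general loss, prove that these are Lipschitz, and identify $f_\lambda$ as a lower envelope. Evaluating an envelope requires a solver for the loss-augmented problem. Their efficient algorithm therefore linearizes, and they note that continuity is then lost. Gupta and Huang (2024) analyze related finite differences for linear losses. Random smoothing covers general losses, but gives only Monte Carlo estimates (Berthet et al., 2020; Aubin-Frankowski et al., 2024).

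**Avoiding exact solvers.** Mulamba et al. (2021) cache solutions to save calls. Vivier-Ardisson et al. (2026) obtain guarantees by turning large neighborhood search into a sampler, which uses the internal structure of that heuristic.

**Repairing inexact oracles.** The idea of answering online, consistently with a function determined only afterwards, is due to Kerger et al. (2024). They repair $T$ approximate values and subgradients of a convex function, with an error bound linear in $T$. Their oracle returns vectors close to true subgradients. An approximate solver may return a point far from every optimal solution.

Dominating a point by a mixture of solver outputs is the technique of Carr and Vempala (2002) and Lavi and Swamy (2011). Faster versions use multiplicative weights or cutting planes (Elbassioni et al., 2014; Garber, 2017; Hazan et al., 2018), and our Observation 3 is of this known type. Our memory lower bound is in the spirit of Chawla et al. (2011).

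## 3 Method

Let $Y\subset\mathbb R^N$ be finite, with diameter $D$. An exact solver returns a minimizer $y(w)$ of $w\cdot y$ over $Y$. Write
$$V_Y(w)=\min_{y\in Y}w\cdot y,\qquad \Delta_y(w)=w\cdot y-V_Y(w)\ge0 .$$
Fix a loss $L\colon Y\to\mathbb R$ and $\lambda>0$, and put $\omega=\max L-\min L$. The envelopes of Paulus et al. are
$$L_\lambda^-(w)=\min_{y\in Y}\Bigl\{L(y)+\frac{\Delta_y(w)}\lambda\Bigr\},\qquad L_\lambda^+(w)=\max_{y\in Y}\Bigl\{L(y)-\frac{\Delta_y(w)}\lambda\Bigr\}.$$

For affine $L$, the function $L_\lambda^-$ is the interpolation $f_\lambda$ of Vlastelica et al. Their backward pass returns
$$\frac1\lambda\bigl[y(w+\lambda\nabla L(\hat y))-\hat y\bigr],\qquad \hat y=y(w).\tag{1}$$
For nonlinear $L$ the envelopes are intractable. Indeed $L^-_\lambda(0)=\min L$, which includes MAX-CUT when $L$ is quadratic and $Y=\{0,1\}^N$. Formula (1) stays cheap, but it is no longer a gradient.

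**Example 1.** Let $Y=\{0,1\}^2$ and $L(y)=y_1y_2$. The field (1) equals $-\lambda^{-1}(\mathbb 1[w_1>-\lambda],\mathbb 1[w_2>-\lambda])$ on the negative quadrant and vanishes on the other three. Its integral from $(-2\lambda,-2\lambda)$ to $(\lambda,\lambda)$ is $-2$ along the diagonal and $-1$ along the two segments through $(\lambda,-2\lambda)$.

We give the algorithm first and justify it afterwards. It stores a cache $I\subset Y$, initially empty, a *row* $H(y,\cdot)$ for every $y\in I$, and one *record* $(w_s,\hat y_s,\phi_s,x_s)$ per step. The rows define affine *pieces*
$$g_{yx}(w)=H(y,x)+\frac{w\cdot(y-x)}\lambda .$$
Thus $H(y,x)$ is the height of the piece where $y$ and $x$ cost the same.

Say that $y$ *undercuts* record $s$ if $L(y)+\Delta_y(w_s)/\lambda<\phi_s$. Given a set of records, the row of $y$ is
$$H(y,x)=\sup\Bigl(\{L(y)\}\cup\Bigl\{\phi_s+\frac{\Delta_x(w_s)}\lambda-\frac{\Delta_y(w_s)}{2\lambda}:\ y\text{ undercuts }s,\ x_s=x\Bigr\}\Bigr).\tag{2}$$
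This needs no solver call, since $\Delta_y(w_s)=w_s\cdot(y-\hat y_s)$.

> **Algorithm 1** (step $t$, input $w_t$)
>
> *Forward pass.* Return $\hat y_t:=\mathbf{Solver}(w_t)$.
>
> *Backward pass.*
> 1. Set $y_t':=\mathbf{Solver}(w_t+\lambda\nabla L(\hat y_t))$.
> 2. Add $\hat y_t$ and $y'_t$ to $I$. Give each new element its row (2), using the records $s<t$. Rows are never changed later.
> 3. Compute $\phi_t:=\min_{y\in I}\max_{x\in I}g_{yx}(w_t)$, a minimizing $y$, and a maximizing $x$ for that $y$.
> 4. Let $x_t$ maximize $g_{\hat y_tz}(w_t)$ over $z\in I$, choosing $x_t=\hat y_t$ if possible. Save $(w_t,\hat y_t,\phi_t,x_t)$.
> 5. Return the value $\phi_t$ and the vector $(y-x)/\lambda$.

Step $t$ uses two solver calls, at most two loss values, one loss gradient and $O(tN+t^2)$ arithmetic operations. If each training example has its own loss, it also has its own memory, and $t$ counts the visits to that example. Except in Theorem 1(ii), line 1 may propose any element of $Y$, so $L$ need not be differentiable.

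### 3.1 Construction and Properties of $F_\lambda$

Consider a finite or infinite run, whose inputs may depend on earlier outputs. Give every solution that is never cached the row (2) formed from all records of the run. Define
$$F_\lambda(w)=\min_{y\in Y}\max_{x\in Y}\Bigl\{H(y,x)+\frac{w\cdot(y-x)}\lambda\Bigr\}.\tag{3}$$
The piece $g_{yx}$ is *active* at $w$ if $y$ attains the minimum and $x$ attains the maximum for that $y$. Let $W^\lambda_{\rm dif}=\{w:F_\lambda(w)\ne L(y(w))\}$. The three requirements of Vlastelica et al. take the following form for the true loss.

**Property A1.** $F_\lambda$ is piecewise affine and $(D/\lambda)$-Lipschitz.

**Property A2.** We have $L_\lambda^-\le F_\lambda\le L_\lambda^+$, and
$$W_{\rm dif}^\lambda\subset S_\lambda:=\{w:\ \Delta_y(w)<\lambda|L(y)-L(y(w))|\text{ for some }y\in Y\}.$$
The sets $S_\lambda$ increase with $\lambda$ and shrink to a null set as $\lambda\to0^+$.

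For the third property, let $P_y=\{w:\Delta_y(w)=0\}$ be the closed cone on which $y$ is optimal. Following Vlastelica et al., a non-constant affine function $g$ on a set $G$ is a *$\delta$-interpolator* between $y_1$ and $y_2$ if:

- $g(G)$ is the interval with endpoints $L(y_1)$ and $L(y_2)$;
- for $i=1,2$, it takes the value $L(y_i)$ at a point within distance $\delta$ of $P_{y_i}$.

**Property A3.** Let $w\in W^\lambda_{\rm dif}$ have a unique optimal solution, and let $g_{yx}$ be active at $w$. On a slab containing $w$, this piece is a $\delta$-interpolator with $\delta\le C\lambda$, where $C$ depends only on $Y$ and $L$. Moreover, $\Delta_x(w),\Delta_y(w)\le\lambda\omega$. If $F_\lambda(w)<L(y(w))$, then $y$ has smaller loss than both $x$ and $y(w)$.

**Theorem 1.** *Let $L\colon Y\to\mathbb R$ be arbitrary and let $\lambda>0$. For every run of Algorithm 1 with an exact solver, the function (3) satisfies A1, A2 and A3. Furthermore:*

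*(i) At every step, $\phi_t=F_\lambda(w_t)$ and the returned vector is the slope of an active piece. It equals $\nabla F_\lambda(w_t)$ unless $w_t$ lies in a finite union of hyperplanes determined by $Y$, $L$, $\lambda$ and the steps before $t$.*

*(ii) If $L$ is affine, then $F_\lambda=f_\lambda$ for every run, and one may take $C=\|\nabla L\|_2$.*

Part (ii) recovers the original interpolation. Proofs are in the appendix.

**Remark 1.** Finitely many values and slopes at distinct points can always be fitted by some continuous function. Theorem 1 says more: the Lipschitz bound, the envelopes and $C$ are the same for all runs, including infinite ones. Min–max representations of piecewise affine functions are classical (Ovchinnikov, 2002). What we add is a choice of coefficients that interpolates $L$ and can be evaluated from the cache.

### 3.2 Efficient Computation with Approximate Solvers

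Now let the solver $A$ be inexact, and let it accept inputs from a polyhedral cone $W$. Examples are all weights, nonnegative weights and metric weights. Let $W^*=\{r:b\cdot r\ge0\text{ for all }b\in W\}$.

A nonempty finite set $Z\subset\mathbb R^N$ is a *benchmark* for $A$ if
$$b\cdot A(b)\le V_Z(b)\qquad\text{for all }b\in W.$$
An $\alpha$-approximation algorithm has the benchmark $Z=\alpha Y$. Fix $R$ with $Y\cup Z\subset[-R,R]^N$.

A *wrapper* receives queries $w_1,w_2,\ldots\in W$ one at a time, calls $A$, and gives answers $y_t\in\operatorname{conv}Y+W^*$. An answer is thus a mixture of feasible solutions plus a surcharge from $W^*$. A sample from the mixture has expected cost at most $w_t\cdot y_t$. For $W=\mathbb R^N$ there is no surcharge.

**Theorem 2.** *There is a deterministic wrapper, knowing only $W$ and $R$, whose answers lie in $[-2R,2R]^N$ and satisfy the following for every finite or infinite sequence of queries.*

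*(i) The set $Y'=\{y_1,y_2,\ldots\}\cup Z$ is finite, each $y_t$ is an exact minimizer of $w_t\cdot y$ over $Y'$, and*
$$V_Y\le V_{Y'}\le V_Z\quad\text{on all of }W.$$
*Equal queries get equal answers. The first $T$ queries use at most $T+|Y|$ calls. If $A$ is exact, each query uses one call and $y_t\in Y$.*

*(ii) Let $W\subset\mathbb R^N_+$, $N\ge2$ and $0<\gamma\le R$. A variant of the wrapper satisfies (i) with $Z+\gamma\mathbf 1$ in place of $Z$ and $T+2|Y|$ in place of $T+|Y|$. It uses at most $2k$ calls on every query, where*
$$k=\Bigl\lceil\min\bigl\{18R^2\gamma^{-2}\ln N,\ 3N\ln(6R/\gamma)\bigr\}\Bigr\rceil .$$

Let $L$ be defined on $[-2R,2R]^N$, and run Algorithm 1 with the wrapper as its solver and with queries in $W$. This is a run with an exact solver for $Y'$. Hence **Theorem 1 holds for any approximate solver and any loss**, with $Y'$ in place of $Y$. The constants now refer to $Y'$. For affine losses, $C=\|\nabla L\|_2$ is still independent of the run.

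The wrapper stores the set $J$ of all outputs of $A$ and a polytope $Q=\{y:v_j\cdot y\ge u_j\ \forall j\}$, initially $[-2R,2R]^N$. On a query $w$ it considers the linear program
$$u=\min\{w\cdot y:\ y\in P\},\qquad P=(\operatorname{conv}J+W^*)\cap Q,\tag{4}$$
and its dual
$$u=\max\Bigl\{\sum_j\beta_ju_j+V_J(b):\ \beta\ge0,\ b=w-\sum_j\beta_jv_j\in W\Bigr\}.\tag{5}$$

> **Algorithm 2** (query $w$)
> 1. Choose an optimal $(\beta,b)$ in (5). Take $(0,w)$ if it is optimal or if $J=\emptyset$.
> 2. Call $A(b)$, add the output to $J$, and recompute $u$.
> 3. If $u>\sum_j\beta_ju_j+b\cdot A(b)$, go to line 1.
> 4. Answer with a minimizer of (4). Prefer the earliest previous answer, and next the last output of $A$. Add the constraint $w\cdot y\ge u$ to $Q$.

The solver is called at the residual $b$, the part of $w$ not covered by earlier constraints. This is what keeps approximation errors from compounding.

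**Remark 2.** Since $Y'$ adapts to the queries, they may fall on ties, where Theorem 1(i) gives only the slope of an active piece. For affine losses and finitely many nonzero queries, this can be avoided in setting (ii). Report $y_t+\gamma(\mathbf 1-w_t/\|w_t\|_2)$ and use the benchmark $Z+2\gamma\mathbf 1$. Positively proportional queries get the same answer. By Cauchy–Schwarz, every answer is then the unique minimizer for its query, so every backward pass returns a true gradient.

## 4 Lower Bounds

Let $W=\mathbb R_+^N$. Consider deterministic wrappers that see $Y$ only through $A$, so that each answer dominates a mixture of solutions that $A$ has returned. Call such a wrapper *$(\alpha,\gamma)$-faithful* if, for every finite $Y\subset\mathbb R^N_+$ and every $\alpha$-approximation algorithm,
$$w_t\cdot y_t\le w_t\cdot y_s\quad\text{and}\quad w_t\cdot y_t\le\alpha V_Y(w_t)+\gamma\|w_t\|_1\qquad\text{for all }s,t.$$

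**Theorem 3.** *There is an absolute constant $c>0$ such that the following holds for all large $N$, all $1<\alpha\le2$ and all $0<\gamma\le1/100$.*

*(i) If $N\le T\le e^{cN}$, every faithful wrapper can be forced to make $cT\min\{N,(\alpha-1)^2/\gamma^2\}$ calls on $T$ queries. This holds even if it is faithful only for $Y\subset[0,3]^N$.*

*(ii) A faithful wrapper that keeps no memory between queries makes at least $e^{cN}$ calls on some query.*

For fixed $\alpha$, part (i) matches Theorem 2(ii) up to a logarithmic factor.

## 5 Discussion

The interpolation theorem needs neither an affine loss nor an exact solver. The first extension costs no additional solver calls, and the second costs nothing in approximation ratio.

There are limits. The function $F_\lambda$ depends on the run, so statistical results that assume an objective fixed in advance do not transfer automatically. The loss must stay fixed during the run. For nonlinear losses, monotonicity in A2 is proved for the enclosing sets $S_\lambda$ rather than for $W^\lambda_{\rm dif}$. Theorem 2 counts solver calls and assumes exact arithmetic. Theorem 3 concerns wrappers, and we do not prove that Theorem 1 needs memory. The methods have not been tested experimentally.

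## A Appendix: Proofs

### A.1 Proof of Theorem 1

Write $r_y=\max_{x\in Y}g_{yx}$. Since $H(y,x)\ge L(y)$, the choice $x=y(w)$ gives
$$r_y(w)\ge L(y)+\Delta_y(w)/\lambda.\tag{6}$$
We begin with two observations.

**Observation 1.** *Every record and every row satisfy*
$$\phi_t\le L(x_t)-\Delta_{x_t}(w_t)/\lambda,\tag{7}$$
$$L(y)\le H(y,x)\le\max\{L(y),L(x)\}.\tag{8}$$

**Proof.** By (2), a row formed from records satisfying (7) satisfies (8). So it suffices to prove (7) by induction on $t$, and we may assume (8) for the row of $\hat y_t$. By lines 3 and 4,
$$\phi_t\le g_{\hat y_tx_t}(w_t)=H(\hat y_t,x_t)-\Delta_{x_t}(w_t)/\lambda .$$
If $x_t=\hat y_t$, then $H(\hat y_t,x_t)=L(x_t)$. Otherwise the right side exceeds $g_{\hat y_t\hat y_t}=L(\hat y_t)$, by the preference in line 4. Then $H(\hat y_t,x_t)>L(\hat y_t)$, and (8) forces $H(\hat y_t,x_t)\le L(x_t)$. ∎

**Observation 2.** *If $g_{yx}$ is active at $w$, then*
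$$\Delta_y(w)\le\lambda\bigl(F_\lambda(w)-L(y)\bigr),\qquad \Delta_x(w)\le\lambda\bigl(H(y,x)-L(y)\bigr).$$

**Proof.** Combine (6) with $F_\lambda(w)=r_y(w)=H(y,x)+(\Delta_y(w)-\Delta_x(w))/\lambda$. ∎

**Proof of Property A1.** By (8), all coefficients are finite. So $F_\lambda$ is a min–max of finitely many affine functions, each $(D/\lambda)$-Lipschitz. ∎

**Proof of Property A2.** Inequality (6) gives $F_\lambda\ge L^-_\lambda$. For $\hat y=y(w)$, (8) gives
$$F_\lambda(w)\le r_{\hat y}(w)\le\max_x\bigl\{\max\{L(\hat y),L(x)\}-\Delta_x(w)/\lambda\bigr\}=L_\lambda^+(w).$$
Outside $S_\lambda$, both envelopes equal $L(\hat y)$. The sets $S_\lambda$ increase with $\lambda$ by definition. Since $Y$ is finite, a point in all of them has two optimal solutions, so it lies on one of finitely many hyperplanes. ∎

**Proof of Property A3.** Put $\hat y=y(w)$. Observation 2, (8) and $F_\lambda\le\max L$ give $\Delta_x(w),\Delta_y(w)\le\lambda\omega$.

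Suppose $x=y$. Then $F_\lambda(w)=L(y)$, and Observation 2 gives $\Delta_y(w)=0$. Thus $y=\hat y$, contradicting $w\in W^\lambda_{\rm dif}$. So $g_{yx}$ is non-constant. The same argument shows that $F_\lambda(w)>L(y)$.

Let $z$ attain $L_\lambda^+(w)$. Then $L(y)<F_\lambda(w)\le L(z)$ and $\Delta_z(w)\le\lambda\omega$. The slab $G=\{L(y)\le g_{yx}\le L(z)\}$ contains $w$. Let $\mu$ be the least distance between distinct points of $Y$. The slope of $g_{yx}$ has norm at least $\mu/\lambda$, so the values $L(y)$ and $L(z)$ are both attained within distance $\lambda\omega/\mu$ of $w$.

Hoffman's lemma (1952) states that the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. For $P_p=\{v:v\cdot(p-p')\le0\ \forall p'\in Y\}$, the largest violation at $w$ is $\Delta_p(w)$. So there is $h=h(Y)$ with $\operatorname{dist}(w,P_p)\le h\Delta_p(w)$ for all $p\in Y$. Applying this to $y$ and $z$ gives $C=\omega(h+1/\mu)$.

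Finally, suppose $F_\lambda(w)<L(\hat y)$, so that $L(y)<L(\hat y)$. If $H(y,x)>L(y)$, then $L(x)>L(y)$ by (8). Otherwise Observation 2 gives $x=\hat y$. ∎

**Proof of (i).** Let $I$ be the cache after line 2 of step $t$.

For $y\in I$ and $x\notin I$ we have $H(y,x)=L(y)$, so $g_{yx}(w_t)\le g_{y\hat y_t}(w_t)$. Hence $\phi_t=\min_{y\in I}r_y(w_t)$.

Now let $y\notin I$. Its row is formed from a set of records that includes $t$. If $y$ does not undercut $t$, then $r_y(w_t)\ge\phi_t$ by (6). If it does, then (2) gives
$$r_y(w_t)\ge g_{yx_t}(w_t)\ge\phi_t+\Delta_y(w_t)/(2\lambda).\tag{9}$$
Thus $F_\lambda(w_t)=\phi_t$, and the piece $g$ chosen in line 3 is active.

To prove differentiability, let $H_t$ consist of the rows fixed before step $t$ and, for all other solutions, the rows formed from the records $s<t$. Let $\mathcal G_t$ be the finite family of functions
$$H_t(y,x)+w\cdot(y-x)/\lambda\quad\text{and}\quad L(y)+w\cdot(y-x)/\lambda\qquad(x,y\in Y).$$
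It is determined before step $t$ and contains every piece used in that step. Exclude the hyperplanes on which two distinct members agree, and those on which two distinct solutions cost the same.

If $w_t$ is not excluded, the order of the members of $\mathcal G_t$ is constant near $w_t$. Hence $\min_{y\in I}r_y=g$ near $w_t$. For $y\notin I$ there are two cases.

- If $y$ undercuts $t$, then $\Delta_y(w_t)>0$, and (9) gives $r_y>g$ near $w_t$.
- Otherwise, the member $L(y)+w\cdot(y-\hat y_t)/\lambda$ of $\mathcal G_t$ is at least $g$ at $w_t$, and therefore near $w_t$. It is also a lower bound for $r_y$.

So $F_\lambda=g$ near $w_t$. ∎

**Proof of (ii).** For affine $L$, the solution $y_t'$ attains $L_\lambda^-(w_t)$. If all cached rows satisfy $H(y,\cdot)\equiv L(y)$, then $\phi_t=L^-_\lambda(w_t)$, and no solution undercuts $t$. By induction all rows have this form, so $F_\lambda=L_\lambda^-=f_\lambda$.

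An active piece $g_{yx}$ now has $w\in P_x$ and $w+\lambda\nabla L\in P_y$. Hence $w\cdot(y-x)=\tau\,(L(x)-L(y))$ for some $\tau\in[0,\lambda]$. The piece takes the value $L(x)$ at $w-(\lambda-\tau)\nabla L$ and the value $L(y)$ at $w+\tau\nabla L$. These points are within $\lambda\|\nabla L\|_2$ of $P_x$ and $P_y$, respectively, and $w$ lies between them. ∎

### A.2 Proof of Theorem 2

**Proof of (i).** The polytope $P$ is nonempty after the first call. Adding a solution to $J$ can only enlarge it. The constraint added in line 4 holds on all of $P$, so adding it leaves $P$ unchanged. Hence $P$ never shrinks, (4) is solvable, and (5) holds by linear programming duality.

*Number of calls.* If $A(b)$ was already in $J$, then $u$ is unchanged and $b\cdot A(b)\ge V_J(b)$. By (5), the loop stops. So every call except the last of a query adds a new solution to $J$. This gives the bound $T+|Y|$.

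*Exactness.* Let $s<t$. At query $t$ we have $y_s\in P$, so $w_t\cdot y_t\le w_t\cdot y_s$. We also have $y_t\in Q$, so $w_s\cdot y_s\le w_s\cdot y_t$.

We claim that $Z\subset Q$ at all times. This holds initially. If it holds before a query, then for $z\in Z$ and the final pair $(\beta,b)$,
$$w\cdot z=\sum_j\beta_j\,v_j\cdot z+b\cdot z\ \ge\ \sum_j\beta_ju_j+b\cdot A(b)\ \ge\ u .$$
So $z$ satisfies the new constraint too. It follows that each $y_t$ is optimal over $Y'$.

The bound $V_{Y'}\le V_Z$ holds because $Z\subset Y'$. The bound $V_Y\le V_{Y'}$ holds on $W$ because $y_t\in\operatorname{conv}Y+W^*$ and $V_Y\le V_Z$.

*Finiteness.* The polytope $P$ changes at most $|Y|$ times. While it is fixed, a new answer is created only if the optimal face contains no earlier answer. This happens at most once per face. The preference for the earliest answer also gives equal answers to equal, or positively proportional, queries.

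*Exact solvers.* Assume inductively that $Y\subset Q$ and that all earlier answers lie in $Y$. If $J\ne\emptyset$, then $u=V_J(w)$. So line 1 chooses $(0,w)$. After the call, $u=w\cdot A(w)=V_Y(w)$ and the loop stops. The answer lies in $Y$, and the new constraint holds on $Y$. ∎

For part (ii), assume $W\neq\{0\}$ and put $\Sigma=\{b\in W:\|b\|_1=1\}$ and $B=3R$.

**Observation 3.** *Suppose that each choice of $b_j\in\Sigma$ produces a vector $d_j$ with $\|d_j\|_\infty\le B$ and $b_j\cdot d_j\le-\gamma$. The $b_j$ can be chosen so that, within $k$ rounds, some convex combination of the $d_j$ lies in $-W^*$.*

**Proof.** We give one strategy for each term in the definition of $k$.

*Entropy.* Let $\eta=\gamma/B^2$ and $\Psi(s)=\max_{b\in\Sigma}\{b\cdot s+\operatorname{Ent}(b)/\eta\}$, where $\operatorname{Ent}\in[0,\ln N]$ is the Shannon entropy. Let $b_j$ be the maximizer at $s=d_1+\dots+d_{j-1}$. By Pinsker's inequality, entropy is $1$-strongly concave in the $\ell_1$ norm. Therefore
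$$\Psi(s+d_j)\le\Psi(s)+b_j\cdot d_j+\max_{\rho\ge0}\Bigl(B\rho-\frac{\rho^2}{2\eta}\Bigr)\le\Psi(s)-\frac\gamma2 .$$
After $j$ rounds, $\max_{b\in\Sigma}b\cdot(d_1+\dots+d_j)\le B^2\ln N/\gamma-j\gamma/2$. This is nonpositive once $j\ge18R^2\gamma^{-2}\ln N$.

*Centroids.* Let $m=\dim\Sigma<N$. If $m=0$, one round suffices. Otherwise put $\Sigma_0=\Sigma$, let $b_j$ be the centroid of $\Sigma_{j-1}$, and set $\Sigma_j=\{b\in\Sigma_{j-1}:b\cdot d_j\ge-\gamma/2\}$.

Suppose no suitable combination exists after $j$ rounds. By the minimax theorem, some $b^*\in\Sigma$ has $b^*\cdot d_i>0$ for all $i\le j$. With $\rho=\gamma/(2B)$, it follows that $\Sigma_j\supset(1-\rho)b^*+\rho\Sigma$.

By Grünbaum's theorem (1960), a closed half-space containing the centroid of a convex body holds at least a $1/e$ fraction of its volume. Hence $\rho^m\le(1-1/e)^j$, which gives $j<3N\ln(6R/\gamma)$. ∎

**Proof of (ii).** The set $Z'=Z+\gamma\mathbf 1$ is a benchmark and lies in the initial $Q$. We maintain $Z'\subset Q$.

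Run the loop of Algorithm 2 for at most $k$ calls. If it stops, argue as in (i). Otherwise play the game of Observation 3. Given $b_j$, call $A(b_j)$, add it to $J$, and choose
$$p_j\in\arg\min\{w\cdot p:\ p\in Q,\ b_j\cdot p\ge b_j\cdot A(b_j)+\gamma\},\qquad d_j=A(b_j)-p_j .$$
Every point of $Z'$ is feasible here, so $w\cdot p_j\le V_{Z'}(w)$. Also $b_j\cdot d_j\le-\gamma$ and $\|d_j\|_\infty\le3R$.

Observation 3 provides convex weights $\theta_j$ with $\sum_j\theta_jd_j\in-W^*$. The point $\sum_j\theta_jp_j$ then lies in $P$, so $u\le V_{Z'}(w)$. Now execute line 4. The new constraint holds on $Z'$, and the other arguments of (i) are unchanged.

A query that reaches the game makes at most $2k$ calls and has already found $k$ new solutions. This gives the total $T+2|Y|$. ∎

### A.3 Proof of Theorem 3

In both constructions a solution consists of a *key* and a *payload*. A key $x\in\{\pm1\}^n$ is encoded as $\kappa(x)=\frac12(\mathbf 1+x,\mathbf 1-x)\in\{0,1\}^{2n}$. Then $\kappa(-v)\cdot\kappa(x)/n=d(x,v)$, the normalized Hamming distance.

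On a call $b=(b',b'')$, the solver picks a key minimizing $b'\cdot\kappa(x)$, with fixed tie-breaking. Only the payload is inexact. Unused coordinates are set to zero, so every large $N$ is covered.

We need a standard estimate of Kashin type.

**Observation 4.** *There is $c_1>0$ such that, for large $n$ and $m=\lfloor c_1n\rfloor$, some $\Xi\in\{\pm1\}^{n\times m}$ satisfies $\Phi(z):=\frac1n\|(\Xi z)_+\|_1\ge\|z\|_2/64$ for all $z\in\mathbb R^m$.*

**Proof.** Choose independent random signs and fix a unit vector $z$. Each entry of $\Xi z$ is symmetric, with second moment $1$ and fourth moment at most $3$. By the Paley–Zygmund inequality, it is at least $1/2$ with probability at least $3/32$. By Hoeffding's inequality, $\Phi(z)\ge1/32$ except with probability $e^{-n/512}$.

For $m\le n$ and an absolute constant $K$, we have $\|\Xi\|_{\rm op}\le K\sqrt n$ with probability at least $1/2$ (Vershynin, 2018, Theorem 4.4.5). In that case $\Phi$ is $K$-Lipschitz. The unit sphere has a $1/(64K)$-net with at most $(1+128K)^m$ points. For small $c_1$, a union bound over the net and positive homogeneity finish the proof. ∎

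**Proof of (i).** Let $\varepsilon=\alpha-1$. A Hamming ball of radius $1/4$ has measure at most $e^{-n/8}$. Greedy selection therefore gives a set $\mathcal C$ of at least $e^{n/8}$ keys with pairwise distances above $1/4$. Put
$$Y=\kappa(\mathcal C)\times\{1,\alpha,2\alpha-1\}^n .$$

First ask the $n$ queries $(0,e_i)$, and answer all calls with payload $\alpha\mathbf 1$. The wrapper's answers cost at least $\alpha$. By faithfulness, every later answer has payload at least $\alpha\mathbf 1$ coordinatewise.

Choose $c$ so that $TN\le|\mathcal C|/2$. If the wrapper has already made $|\mathcal C|/2$ calls, we are done. Otherwise at least $T$ keys have not been returned.

From now on, answer the $j$th new call whose key is $x$ with payload $\alpha\mathbf 1\pm\varepsilon\xi_{\min(j,m)}$. Here $\xi_i$ is column $i$ of $\Xi$, and the sign makes the inner product of the second term with $b''$ nonpositive. Repeated calls get their old answers. All answers are $\alpha$-approximate, and they extend to a fixed solver.

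Ask the query $(\kappa(-x),\mathbf 1)/n$ for $T-n$ different keys $x$ not returned in the first phase. Each query has optimum $1$ and $\ell_1$ norm $2$. Consider the mixture dominated by its answer. Let $\bar p$ be its payload and $\theta$ its weight on keys other than $x$. Faithfulness gives
$$\theta/4+\tfrac1n\|(\bar p-\alpha\mathbf 1)_+\|_1\le2\gamma .$$
In particular, $\theta\le8\gamma\le1/2$.

Suppose that $q\le m$ distinct calls have had key $x$. Then $\bar p-\alpha\mathbf 1=\varepsilon(\Xi z+\zeta)$, where $z$ has at most $q$ nonzero entries, $\|z\|_1=1-\theta$ and $\|\zeta\|_\infty\le\theta$. By Observation 4,
$$\frac{\varepsilon}{128\sqrt q}\le\varepsilon\Phi(z)\le2\gamma+\varepsilon\theta\le10\gamma .$$
So each of the $T-n\ge T/2$ keys accounts for at least $\min\{m,(\varepsilon/(1280\gamma))^2\}$ calls. ∎

**Proof of (ii).** Let $M=2/(\alpha-1)$, $p^1=(M+2,M)$ and $p^2=(M,M+2)$. For $j=1,2$, put
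$$Z_j=\kappa(\{\pm1\}^n)\times\{p^j\},\qquad Y_j=Z_1\cup Z_2\cup\alpha^{-1}Z_j .$$
Since $M+2=\alpha M$, each point of $Z_1\cup Z_2$ dominates a point of $\alpha^{-1}Z_j$. Thus $\alpha V_{Y_j}=V_{Z_j}$ on $W$.

For a set $S$ of keys, let $A_{j,S}$ return payload $p^j$ if the key lies in $S$, and the cheaper of $p^1,p^2$ otherwise, with fixed tie-breaking. This is an $\alpha$-approximation algorithm for $Y_j$. The solver $A_\emptyset=A_{j,\emptyset}$ does not depend on $j$.

Suppose a memoryless faithful wrapper makes at most $q$ calls per query. Draw a uniform key $a$. Obtain $v$ by flipping each of its signs independently with probability $1/20$. We compare two queries.

*The first query* is $((\mathbf 1+\kappa(-a))/n,1,1)$, with solver $A_\emptyset$. It has $\ell_1$ norm $5$, and a returned solution with key $x$ costs $2M+3+d(x,a)$. Write the answer $y$ as a mixture with key weights $\theta_x$, plus a surcharge $(r',r'')\ge0$. Faithfulness gives
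$$\sum_x\theta_xd(x,a)+\|r'\|_1/n+\|r''\|_1\le5\gamma\le1/20.\tag{10}$$
So some payload coordinate $j=j(a)$ of $y$ is at most $M+1+1/40$.

*The second query* is $w=(8\kappa(-v)/n,e_j)$, with solver $A_{j,U}$, where $U=\{x:d(x,v)\le1/4\}$. Every returned solution costs at least $M+2$, and hence so does the answer. On the other hand, if $d(a,v)\le1/16$, then (10) and the triangle inequality give
$$w\cdot y\le8\bigl(\tfrac1{16}+\tfrac1{20}\bigr)+M+1+\tfrac1{40}<M+2 .$$
In that case, faithfulness forbids a single solver from producing both runs.

Put $S=\{x\in U:d(x,v)<d(x,a)\}$. The solver $A_{j,S}$ does produce both runs, unless the first meets a key in $S$ or the second meets a key in $U\setminus S$.

The first run meets at most $q$ keys, all determined by $a$. Fix one of them, $x$, and let $d_0=d(x,a)$. Given $a$, the mean of $d(x,v)$ is
$$d_0+(1-2d_0)/20\ \ge\ \min\{d_0,1/4\}+1/40 .$$
Membership in $S$ requires $d(x,v)\le\min\{d_0,1/4\}$. By Hoeffding's inequality, this has probability at most $e^{-n/800}$.

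The second run, taken for both values of $j$, meets at most $2q$ keys, all determined by $v$. Membership in $U\setminus S$ requires $d(x,a)\le\min\{d(x,v),1/4\}$. Since $(a,v)$ is exchangeable, the same bound applies.

Finally, $d(a,v)>1/16$ has probability at most $e^{-n/3200}$. One of these exceptional events must always occur, so
$$3q\,e^{-n/800}+e^{-n/3200}\ge1 .$$
For large $n$ this gives $q\ge e^{n/800}/6$. ∎
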